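# On the Necessity of Optimism in Adaptive Regulation of Linear-Quadratic Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** A linear feedback reveals only the closed-loop matrix of a linear-quadratic system. Optimism overcomes this limitation: a model that predicts its own closed loop correctly, and promises a cost no larger than the true optimum, prescribes the optimal feedback. We ask which other preferences among models have this property. A continuous bias has it if and only if it is a strictly increasing function of the Riccati solution in the positive semidefinite order. Even without continuity, such a bias must respect the strict order of Riccati solutions on systems with an invertible transition matrix.

The characterization determines the regret. Every bias in this class achieves sublinear regret, and every other continuous bias suffers linear regret on some stabilizing set, however the confidence sets are built. Smooth biases exhibit a gap. A positive definite gradient gives regret $\widetilde O(T^{1/2})$, without knowledge of the noise covariance. A singular nonzero gradient forces worst-case regret of order at least $T^{5/6}$, and this exponent is attained.

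## I. Introduction

Consider the Linear-Quadratic (LQ) system

$$x(t+1)=A_0x(t)+B_0u(t)+w(t+1),\tag{1}$$

$$c_t=x(t)'Qx(t)+u(t)'Ru(t),\tag{2}$$

with state $x(t)\in\mathbb R^p$, input $u(t)\in\mathbb R^r$, and a fixed initial state. The matrices $Q,R\succ0$ are known, and $\theta_0=[A_0,B_0]$ is not. A common way to regulate the system is to select a model $\theta$ that fits the data and apply its optimal feedback $L(\theta)$. A wrong model can then survive forever, because it may agree with the true system under the feedback it recommends.

Kumar and Becker [2] proposed to bias the selection toward models with a small optimal cost $\mathcal J^\star(\theta)$. For LQ systems this idea, now called Optimism in the Face of Uncertainty (OFU), gives asymptotic optimality [3]–[5] and regret $\widetilde O(T^{1/2})$ [6]–[10]. That rate cannot be improved in general [11]. Faradonbeh, Tewari, and Michailidis isolate the mechanism in a lemma [1, Section IV]. For $\varphi=\mathcal J^\star$, it reads

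$$\left.\begin{array}{c}\varphi(\theta_1)\le\varphi(\theta_0)\\ A_1+B_1L(\theta_1)=A_0+B_0L(\theta_1)\end{array}\right\}\ \Longrightarrow\ L(\theta_1)=L(\theta_0).\tag{3}$$

We ask for **all** functions $\varphi$ that satisfy (3). An alternative to $\mathcal J^\star$ could be valuable if it were convex, encoded a prior such as sparsity, or served several cost functions at once.

The policies in [1]–[10] use the optimal cost or a surrogate for it, and their analyses establish sufficiency. The set of unfalsifiable models for a fixed true system is studied in [12]–[14]. Recent work determines when structural knowledge makes closed-loop data sufficient [15], [16]. To our knowledge, no converse of the optimism principle is known for LQ systems. We prove the following, where $K(\theta)$ is the Riccati solution.

1. A continuous $\varphi$ satisfies (3) exactly when $\varphi=\Phi(K)$ with $\Phi$ strictly increasing. A version of the necessity holds for arbitrary rankings.
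2. These are exactly the continuous biases that guarantee sublinear regret on every compact stabilizing set.
3. For smooth $\Phi$ with nonzero gradient, the worst-case regret exponent is either $1/2$ or at least $5/6$.

The main difficulty is that (3) compares only those pairs of models that satisfy $p^2$ equations. Since $K$ has $p(p+1)/2$ free entries, a dimension count leaves room for $p(p-1)/2$ further quantities on which a bias might depend. We show that there are none. The directions invisible in closed loop form a non-integrable distribution, whose commutators supply exactly the missing dimensions. Consequently, two generic systems with strictly ordered Riccati solutions are joined by a finite chain, in which each model is unfalsifiable when the next one is true.

Section II formulates the problem, Section III characterizes the biases, and Section IV studies their regret. Auxiliary results are proved in the appendices.

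We write $\|\cdot\|$ for Euclidean and operator norms, $\|\cdot\|_F$ for the Frobenius norm, and $\preceq,\prec$ for the semidefinite and definite orders. A matrix is stable if its spectral radius is less than one. We put $q=p+r$. The letter $c$ denotes positive constants that may change between occurrences, and $\widetilde O$ hides powers of $\log(T/\delta)$.

## II. Problem Formulation

**Assumption 1 (Noise).** The vectors $w(t)$ are i.i.d. with mean zero and covariance $C\succ0$. For known $b_1\ge1$ and $b_2,\alpha>0$, each coordinate satisfies $\mathbb P(|w_j(t)|>y)\le b_1\exp(-y^\alpha/b_2)$ for all $y>0$.

Let $\Theta\subset\mathbb R^{p\times q}$ be the open set of stabilizable parameters $\theta=[A,B]$. By standard Riccati theory [17], $\theta\in\Theta$ if and only if the equations

$$D=A+BL,\qquad K=Q+L'RL+D'KD,\qquad RL+B'KD=0\tag{4}$$

have a solution with $K\succeq0$. This solution $K(\theta),L(\theta),D(\theta)$ is unique, and $D(\theta)$ is stable. It is smooth in $\theta$ by the implicit function theorem. We write $\widetilde L(\theta)=[I_p,L(\theta)']'$, abbreviate $K_j=K(\theta_j)$ and so on, and put $H_0=R+B_0'K_0B_0$. Completing the square gives, for every $L$,

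$$Q+L'RL+(A_0+B_0L)'K_0(A_0+B_0L)=K_0+(L-L_0)'H_0(L-L_0).\tag{5}$$

The optimal average cost is $\mathcal J^\star(\theta)=\operatorname{tr}(K(\theta)C)$, and the regret is $\mathcal R(T)=\sum_{t=1}^T[c_t-\mathcal J^\star(\theta_0)]$.

**Definition 1 (Masking).** The model $\theta_1$ *masks* $\theta_0$, written $\theta_1\rhd\theta_0$, if $\theta_1\widetilde L(\theta_1)=\theta_0\widetilde L(\theta_1)$ and $L_1\ne L_0$.

**Definition 2 (Sound bias).** A function $\varphi:\Theta\to\mathbb R$ is *sound* if (3) holds for all $\theta_0,\theta_1\in\Theta$. Equivalently, $\theta_1\rhd\theta_0$ implies $\varphi(\theta_0)<\varphi(\theta_1)$.

The next lemma quantifies the classical observation that an unfalsifiable model overestimates the optimal cost [3], [13].

**Lemma 1 (Comparison).** *For $\theta\in\Theta$, let $D=D(\theta)$, $\Delta=L(\theta)-L_0$, and $E(\theta)=(\theta-\theta_0)\widetilde L(\theta)$. Then*

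$$K(\theta)=K_0+Y+Z,\qquad Y=\sum_{n\ge0}D'^n\Delta'H_0\Delta D^n,$$

*where $\|Z\|\le c\|E(\theta)\|$ uniformly on compact subsets of $\Theta$. In particular, $\theta_1\rhd\theta_0$ implies $K_1\succeq K_0$ and $K_1\ne K_0$.*

Let $\Theta^*=\{\theta\in\Theta:\det A\ne0\}$, an open set of full Lebesgue measure. We use two coordinate systems on it. Parametrizing stabilizable systems through the Riccati equation is an idea that also appears in [18].

**Lemma 2 (Coordinates).** *For $K\succeq Q$ and any $B$, put $S=K^{-1}+BR^{-1}B'$.*

*(a) The system $[A,B]$ is stabilizable with Riccati solution $K$ if and only if $A'S^{-1}A=K-Q$. Equivalently,*

$$A=S^{1/2}O(K-Q)^{1/2}\quad\text{for an orthogonal }O.\tag{6}$$

*In this case $D=K^{-1}S^{-1}A$.*

*(b) Both $(K,B,O)$ and $(L,D)$ are smooth global coordinates on $\Theta^*$. The former ranges over all $K\succ Q$, all $B$, and all orthogonal $O$. The latter ranges over all $L$ and all stable invertible $D$.*

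We call the common sign of $\det A$, $\det D$, and $\det O$ the *orientation* of $\theta\in\Theta^*$. Each level set of $K$ in $\Theta^*$ has two connected components, one for each orientation. We call them *leaves*.

## III. Characterization of Sound Biases

By Lemma 1, $K$ decreases along any chain of masks. The following converse is the basis of our results.

**Theorem 1 (Chains of masks).** *Let $\theta,\bar\theta\in\Theta^*$ satisfy $K(\bar\theta)\prec K(\theta)$. Then there is a finite chain in $\Theta^*$,*

$$\theta=\theta^{(0)}\rhd\theta^{(1)}\rhd\cdots\rhd\theta^{(n)}=\bar\theta.$$

*Hence $\varphi(\bar\theta)<\varphi(\theta)$ for every sound bias, continuous or not.*

**Proof.** For $v\in\mathbb R^{p\times r}$, define a vector field on $\Theta^*$ by

$$X_v(\vartheta)=v\,[-L(\vartheta),\,I_r].$$

These vectors form the space $\mathcal H_\vartheta=\{X:X\widetilde L(\vartheta)=0\}$ of perturbations invisible under $L(\vartheta)$. For $\vartheta\in\Theta^*$ and $v\ne0$,

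$$\vartheta\rhd\vartheta+X_v(\vartheta).\tag{7}$$

Indeed, the two systems have the same stable closed loop under $L(\vartheta)$. If their optimal feedbacks agreed, they would share $D$ and $K$. Then (4) would give $v'KD=0$, which is impossible for invertible $D$.

We need three lemmas, proved in Appendix A. The first permits motion within a leaf, the second permits motion between leaves, and the third turns approximate chains into exact ones.

**Lemma 3 (Non-integrability).** *At every point of $\Theta^*$, the fields $X_v$ and their brackets $[X_v,X_{\tilde v}]$ span exactly $\ker dK$, the tangent space of the leaf.*

**Lemma 4 (Rank-one masks).** *Let $K_0\succeq Q$, let $g\ne0$ belong to the range of $K_0-Q$, and let $B_0$ be arbitrary.*

*(a) There is $A_0$ such that $\theta_0=[A_0,B_0]$ has Riccati solution $K_0$ and $g'D_0=\mu_0g'$, with $0<|\mu_0|<1$. If $K_0\succ Q$, the orientation can be prescribed.*

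*(b) Let $0\ne e\in\mathbb R^r$, and suppose $\mu=\mu_0+g'B_0e$ satisfies $0<|\mu|<1$. Then there is $\theta_1\rhd\theta_0$ with*

$$L_1=L_0+eg',\qquad K_1=K_0+\frac{e'H_0e}{1-\mu^2}\,gg',\qquad \det D_1=\frac{\mu}{\mu_0}\det D_0.$$

*Moreover, $\theta_1\to\theta_0$ as $e\to0$.*

*(c) If $K_0\succ Q$, one can choose $B_0$ and $e$ so that $\theta_0$ has a prescribed orientation, $\theta_1$ has the opposite one, and $\|K_1-K_0\|$ is arbitrarily small.*

**Lemma 5 (Accessibility).** *Every open neighborhood $U\subset\Theta^*$ of $\bar\theta$ contains a nonempty open set of points from which a finite chain in $U$ leads to $\bar\theta$.*

Here chains of length zero are allowed. Write $\vartheta\leadsto\vartheta^+$ if $\vartheta^+\in\Theta^*$ is a limit of endpoints of chains in $\Theta^*$ that start at $\vartheta$. Every chain is a succession of moves (7), and the same matrices $v$ define a nearby chain from any nearby starting point. Therefore $\leadsto$ is transitive.

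*Points on the same leaf.* The Chow–Rashevskii theorem [19] states that if a family of vector fields and its brackets span the tangent spaces of a connected manifold, then any two points are joined by finitely many integral curves of these fields and their negatives. By Lemma 3, it applies to the fields $X_v$ on a leaf. Each integral curve is the limit of its Euler approximations, which stay in the open set $\Theta^*$ for small step sizes. Every Euler step is a mask by (7). Thus $\vartheta\leadsto\vartheta^+$ for any two points of a leaf.

*Points with the same orientation.* Suppose $K(\vartheta)\succeq K(\vartheta^+)$. Lemma 4(b) with $B_0=0$ gives a mask from level $K_0+tgg'$ to level $K_0$, for any $t>0$, within either orientation. Decompose $K(\vartheta)-K(\vartheta^+)$ into positive semidefinite rank-one terms, and alternate these masks with motion inside leaves. This gives $\vartheta\leadsto\vartheta^+$.

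*Points with opposite orientations.* If $\theta$ and $\bar\theta$ have opposite orientations, Lemma 4(c) gives $\theta_1\rhd\theta_0$ such that $\theta_0$ is on the leaf of $\bar\theta$, $\theta_1$ has the orientation of $\theta$, and $K_1\prec K(\theta)$. Then $\theta\leadsto\theta_1\rhd\theta_0\leadsto\bar\theta$.

The same reasoning shows that $\theta\leadsto\vartheta$ for every $\vartheta$ in $U=\{\vartheta\in\Theta^*:K(\vartheta)\prec K(\theta)\}$. So some chain from $\theta$ ends in the open set of Lemma 5, and from there it continues to $\bar\theta$. ∎

The conclusion does not require that the selection come from a numerical bias.

**Corollary 1 (Selection rules).** *Suppose a rule picks one model from each nonempty finite subset of $\Theta^*$, and deleting other candidates never changes its pick. Suppose also that it picks $\theta_0$ from $\{\theta_0,\theta_1\}$ whenever $\theta_1\rhd\theta_0$. Then it never picks $\theta$ from a set containing some $\bar\theta$ with $K(\bar\theta)\prec K(\theta)$.*

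**Proof.** Apply the rule to the chain of Theorem 1. It cannot pick $\theta^{(j)}$ with $j<n$, since it would then pick it from $\{\theta^{(j)},\theta^{(j+1)}\}$. So it picks $\bar\theta$, and hence picks $\bar\theta$ from $\{\theta,\bar\theta\}$. This excludes picking $\theta$ from any larger set. ∎

Let $\mathcal K=\{K:K\succeq Q\}$. Call $\Phi:\mathcal K\to\mathbb R$ *strictly increasing* if $\Phi(K)>\Phi(\bar K)$ whenever $K\succeq\bar K$ and $K\ne\bar K$.

**Theorem 2 (Necessity of optimism).** *A continuous bias is sound if and only if $\varphi(\theta)=\Phi(K(\theta))$ on $\Theta$, for a continuous strictly increasing $\Phi$.*

**Proof.** Sufficiency follows from Lemma 1. Conversely, let $\varphi$ be sound and let $K(\theta)\succeq K(\bar\theta)$. Represent both systems by (6). Keeping their matrices $B,O$ fixed, replace their Riccati solutions by $K(\theta)+2\epsilon I$ and $K(\bar\theta)+\epsilon I$. Theorem 1 applies to the new systems, and $\epsilon\downarrow0$ gives $\varphi(\theta)\ge\varphi(\bar\theta)$. Thus $\varphi=\Phi(K)$ with $\Phi$ nondecreasing. Taking $B=0$ and $O=I$ in (6) shows that $\Phi$ is continuous.

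For strictness, let $K\succeq\bar K$ be distinct, put $K_0=(K+\bar K)/2$, and choose $g\ne0$ with $gg'\preceq(K-\bar K)/2$. Then $gg'\preceq K_0-Q$, so $g$ is in the range of $K_0-Q$. Lemma 4 with $B_0=0$ gives a mask from level $K_0+gg'$ to level $K_0$. Hence

$$\Phi(K)\ge\Phi(K_0+gg')>\Phi(K_0)\ge\Phi(\bar K).\qquad∎$$

For example, $\log\det K$, $\|K\|_F$, and $\operatorname{tr}(KW)$ for any $W\succ0$ are sound. On the other hand, $B$ is unrestricted on each level set of $K$. Therefore no norm of $\theta$ is sound, and neither is $\mathcal J^\star(\theta)+\epsilon\|\theta\|_F^2$ for any $\epsilon>0$. Nor can one bias serve two different objectives.

**Corollary 2 (The bias determines the cost).** *If a continuous bias is sound for both $(Q,R)$ and $(\tilde Q,\tilde R)$, then $(\tilde Q,\tilde R)=\lambda(Q,R)$ for some $\lambda>0$.*

**Proof.** Fix $g\ne0$, and let $\psi(a,B)=a'(Q^{-1}+BR^{-1}B')^{-1}a$ for $a\ne0$. By Lemma 2(a), as $s\to0$,

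$$K([s\,ag',B])=Q+s^2(\psi(a,B)+o(1))\,gg'.$$

Define $\tilde\psi$ likewise. Theorem 2, applied to both costs, shows that $\psi(a_1,B_1)<\psi(a_2,B_2)$ implies $\tilde\psi(a_1,B_1)\le\tilde\psi(a_2,B_2)$. Both functions are homogeneous of degree two in $a$, so $\tilde\psi/\psi$ is a constant $\lambda$. Taking $B=0$ gives $\tilde Q=\lambda Q$, and general $B$ then gives $\tilde R=\lambda R$. ∎

On a convex uncertainty set, a masking model is selected only if it also beats the intermediate models. Requiring only that this never happen gives almost the same conclusion.

**Proposition 1 (Convex sets).** *Let $\varphi$ be continuous. Suppose that whenever $\theta_1\in\Theta^*$ masks $\theta_0$, it does not minimize $\varphi$ on the segment $[\theta_1,\theta_0]$. Then $\varphi=\Phi_\pm(K)$ on $\Theta^*$, where the sign is the orientation and both $\Phi_+$ and $\Phi_-$ are strictly increasing.*

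## IV. Regret of Biased Adaptive Policies

As in [1], the operator is given a *stabilizing set*. For us this is a compact $\Omega\subset\Theta$ containing $\theta_0$, such that $\theta_0\widetilde L(\theta)$ is stable for all $\theta\in\Omega$. Throughout, $0<\delta<1/4$, and all selections are measurable.

**Definition 3 ($\varphi$-policy).** At each time $t$, a $\varphi$-policy uses the observed states to form a nonempty set $\Omega_t\subset\Omega$ and to select a minimizer $\widetilde\theta_t$ of $\varphi$ on it. It then applies $u(t)=L(\widetilde\theta_t)x(t)$. The policy is *$\delta$-valid* if, whichever element of $\Omega$ is true, that element belongs to all the sets $\Omega_t$ with probability at least $1-\delta$.

Our lower bounds hold for every valid $\varphi$-policy. For the upper bounds we use least-squares ellipsoids as in [6], with episodes of linearly growing length. Let $z(t)=[x(t)',u(t)']'$, and define

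$$V_n=I_q+\sum_{t<n}z(t)z(t)',\qquad \widehat\theta_n=\sum_{t<n}x(t+1)z(t)'V_n^{-1}.$$

Put $\sigma^2=\int_0^\infty2yb_1e^{-y^\alpha/b_2}dy$, $\nu_n=[b_2\log(b_1p(n+1)^2/\delta)]^{1/\alpha}$, and $\kappa_n=1+\sigma^2+\nu_n^2$. The confidence sets are

$$\Gamma_n=\{\theta\in\Omega:\|(\theta-\widehat\theta_n)V_n^{1/2}\|_F^2\le\beta_n\},$$

$$\beta_n^{1/2}=\max_{\theta\in\Omega}\|\theta\|_F+\left[p\kappa_n\log\frac{p^2\det(\kappa_nV_n)}{\delta^2}\right]^{1/2}.$$

> **Algorithm 1: Biased Regulation**
>
> **Inputs:** $\Omega$, $\delta$, $\varphi$.
>
> For $i=1,2,\dots$:
> 1. Select a minimizer $\widetilde\theta^{(i)}$ of $\varphi$ on $\Gamma_{(i-1)^2}$, or on $\Omega$ if that set is empty.
> 2. Apply $u(t)=L(\widetilde\theta^{(i)})x(t)$ during the episode $I_i=\{(i-1)^2,\dots,i^2-1\}$.

**Theorem 3 (Upper bounds).** *Let $\varphi=\Phi(K)$ be continuous and sound. Fix a stabilizing set $\overline\Omega$, and let $\Omega\subset\overline\Omega$ be closed and contain $\theta_0$. With probability at least $1-4\delta$, Algorithm 1 satisfies $\limsup_T\mathcal R(T)/T\le0$.*

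*Suppose also that $\Phi$ is Lipschitz near $K_0$ and that, for some $k\ge1$,*

$$\Phi(K_0+Y)-\Phi(K_0)\ge c^{-1}\|Y\|^k\quad\text{for all small }Y\succeq0.\tag{8}$$

*Then, on the same event and for all $T\geq1$,*

$$\mathcal R(T)\le\widetilde O\big(T^{1-1/(2k)}\big),$$

*with constants independent of $\Omega$, $T$, and $\delta$.*

**Proof.** Let $m$ be the episode containing $T$, so that $m^2\le4T$. Write $E_i=E(\widetilde\theta^{(i)})$, and let $\ell$ denote quantities of the form $c\log^c(T/\delta)$. The next two lemmas are proved in Appendix B.

**Lemma 6 (Feedback error).** *For every $a>0$ there is $b<\infty$ such that*

$$\|L(\theta)-L_0\|^2\le a+b\|E(\theta)\|^2\tag{9}$$

*for all $\theta\in\overline\Omega$ with $\varphi(\theta)\le\varphi(\theta_0)$. Under the additional hypotheses, one can take $a=c\epsilon^{1/k}$ and $b=c\epsilon^{1/k-2}$ for any $\epsilon\in(0,1]$.*

**Lemma 7 (Concentration).** *Algorithm 1 is $2\delta$-valid. With probability at least $1-4\delta$, the following hold for all $T$:*

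*(a) $\theta_0\in\Gamma_n$ for every $n$, and each of $\max_{t\le m^2}\|x(t)\|^2$, $\beta_{m^2}$, and $\log\det V_{m^2}$ is at most $\ell$;*

*(b) $\sum_{t\le T}\|x(t)\|^2\le cT+\ell\sqrt T$, and*

$$\mathcal R(T)\le c\sum_{t=1}^T\|(L(\widetilde\theta_t)-L_0)x(t)\|^2+\ell\sqrt T;$$

*(c) $|I_i|\,\|E_i\|^2\le c\sum_{t\in I_i}\|E_ix(t)\|^2$ for all $i\ge i_0$, where $i_0\le c\log(1/\delta)$.*

Work on this event. Let $s_i$ be the largest eigenvalue of $V_{(i-1)^2}^{-1}(V_{i^2}-V_{(i-1)^2})$. Since $\widetilde\theta^{(i)}$ and $\theta_0$ both lie in $\Gamma_{(i-1)^2}$, for $i\le m$ we have

$$\sum_{t\in I_i}\|E_ix(t)\|^2=\sum_{t\in I_i}\|(\widetilde\theta^{(i)}-\theta_0)z(t)\|^2\le4\beta_{m^2}s_i.$$

Also $\prod_{i\le m}(1+s_i)\le\det V_{m^2}$, so $\sum_{i\le m}\min(1,s_i)\le\ell$.

Call an episode $i\le m$ good if $i\ge i_0$ and $s_i\le1$. At most $\ell$ episodes are not good, and each has length at most $4\sqrt T$. They contribute at most $\ell\sqrt T$ to the regret bound in (b). Over the good episodes, (c) gives $\sum_i|I_i|\|E_i\|^2\le\ell$.

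Every selected model satisfies $\varphi(\widetilde\theta^{(i)})\le\varphi(\theta_0)$, so (9) applies. For bounded $a$, we obtain

$$\mathcal R(T)\le caT+\ell\,(b+\sqrt T).$$

Letting $T\to\infty$ and then $a\downarrow0$ proves the first claim. The choice $\epsilon=T^{-1/2}$ proves the second. ∎

In particular, the biases $\operatorname{tr}K$ and $\log\det K$ give regret $\widetilde O(T^{1/2})$ without using $C$. We now show what happens when soundness fails or is degenerate.

**Theorem 4 (Lower bounds).**

*(a) If $\varphi$ is not sound, there are a true system $\theta_0$ and a stabilizing set $\{\theta_0,\theta_1\}$ with the following property. Every $\delta$-valid $\varphi$-policy that resolves ties in favor of $\theta_1$ satisfies, with probability at least $1-\delta$,*

$$\lim_{T\to\infty}\mathcal R(T)/T=\operatorname{tr}((K_1-K_0)C)>0.$$

*If $\varphi$ is continuous and is not a nondecreasing function of $K$, the pair can be chosen without a tie.*

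*(b) Let the noise be Gaussian, and let $\varphi=\Phi(K)$ be continuous and sound. Suppose $\Phi$ is $C^3$ near some $K_0\succ Q$, and $\nabla\Phi(K_0)$ is singular and nonzero. For every $B_0$, there are $\theta_0=[A_0,B_0]$ with Riccati solution $K_0$ and models $\theta_T\to\theta_0$ with the following property. For large $T$, every $\delta$-valid $\varphi$-policy on $\{\theta_0,\theta_T\}$ satisfies*

$$\mathbb P\big(\mathcal R(T)\ge c^{-1}T^{5/6}\big)\ge1-3\delta,$$

*where $c$ does not depend on $T$ or on the policy.*

**Proof.** Suppose a model $\vartheta\in\Omega$ is selected whenever it belongs to $\Omega_t$. Let $P_0$ and $P_\vartheta$ be the laws of the states through time $T$ under the fixed feedback $L(\vartheta)$, when $\theta_0$ and $\vartheta$ respectively are true. Let $\mathcal A$ be the set of state sequences on which the policy selects $\vartheta$ at all times through $T$.

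Driven by the same noise, the policy and the fixed feedback produce the same states up to the first different selection. So they assign the same probability to $\mathcal A$. Validity gives $P_\vartheta(\mathcal A)\ge1-\delta$, and therefore

$$P_0(\mathcal A)\ge1-\delta-\|P_0-P_\vartheta\|_{TV}.\tag{10}$$

This also holds for $T=\infty$.

(a) Choose $\theta_1\rhd\theta_0$ with $\varphi(\theta_1)\le\varphi(\theta_0)$, and take $\vartheta=\theta_1$. The pair is stabilizing because $\theta_0\widetilde L(\theta_1)=D_1$, and the two laws in (10) coincide. Under the fixed feedback $L_1$, the average cost converges almost surely to $\operatorname{tr}(K_1C)$. Lemma 1 gives positivity of the limit in the statement.

If no mask satisfies $\varphi(\theta_1)<\varphi(\theta_0)$, then $\varphi$ is nonincreasing along chains. For continuous $\varphi$, the first paragraph of the proof of Theorem 2 then shows that $\varphi$ is a nondecreasing function of $K$. This proves the last claim of (a).

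(b) Take $g\ne0$ in the kernel of $\nabla\Phi(K_0)$, and set $f(t)=\Phi(K_0+tgg')$. Its derivative is nonnegative on both sides of zero and vanishes at zero. Hence its second derivative also vanishes there, and $f(t)-f(0)=O(|t|^3)$.

Take $\theta_0$ from Lemma 4(a), and $\theta_1$ from Lemma 4(b) with $\|e\|=\eta$ small. Since $K_1-K_0$ is a multiple of $gg'$ of order $\eta^2$, we have $\varphi(\theta_1)\le\varphi(\theta_0)+c\eta^6$. By Lemma 2(b), $K$ is a submersion on $\Theta^*$, so $\nabla\varphi(\theta_0)\ne0$. Put

$$\vartheta=\theta_1-c_1\eta^6\nabla\varphi(\theta_0),$$

where $c_1$ is a sufficiently large constant. Since $\theta_1\to\theta_0$ and $E(\theta_1)=0$, for small $\eta$ we get

$$\varphi(\vartheta)<\varphi(\theta_0),\qquad\|E(\vartheta)\|\le c\eta^6,\qquad\|L(\vartheta)-L_0\|\ge\eta/c.$$

Let $\theta_T=\vartheta$ with $\eta=\eta_0T^{-1/12}$. The closed-loop matrices converge to $D_0$, so they are uniformly exponentially stable for large $T$. Consequently,

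$$\mathrm{KL}(P_0\|P_\vartheta)=\tfrac12\sum_{t<T}\mathbb E_{P_0}\|C^{-1/2}E(\vartheta)x(t)\|^2\le c\eta_0^{12}.$$

For small $\eta_0$, Pinsker's inequality and (10) give $P_0(\mathcal A)\ge1-2\delta$.

Under $P_0$, identity (13) of Appendix B shows that the regret has mean at least $T\eta^2/c-c$, which is of order $T^{5/6}$. Its variance is $O(T)$, because the total cost is a quadratic form of a uniformly stable Gaussian autoregression. Chebyshev's inequality completes the proof. ∎

The proof of (a) also applies to a segment $[\theta_1,\theta_0]$ on which a masking model $\theta_1$ minimizes $\varphi$. Moving $\theta_0$ toward $\theta_1$ makes this segment a stabilizing set. Thus the form in Proposition 1 is necessary even if only convex sets are allowed.

Penalized estimators of the type in [2], [9] are trapped in the same way. While $L_1$ is applied, $\theta_0$ and $\theta_1$ have identical residuals, so the bias alone decides between them.

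**Corollary 3 (A gap in the regret rates).** *Let $\Phi$ be continuous and strictly increasing, and $C^3$ near $K_0\succ Q$, with $\nabla\Phi(K_0)\ne0$. If $\nabla\Phi(K_0)\succ0$, Algorithm 1 has regret $\widetilde O(T^{1/2})$ at every system with Riccati solution $K_0$. Otherwise, under Gaussian noise, some such system has worst-case regret of order at least $T^{5/6}$ over the subsets of a fixed stabilizing set. For $p\ge2$, the exponent $5/6$ is attained.*

**Proof.** Monotonicity gives $\nabla\Phi(K_0)\succeq0$. If the gradient is definite, (8) holds with $k=1$. Otherwise Theorem 4(b) applies, and its pairs eventually lie in a small stabilizing ball around $\theta_0$. Finally,

$$\Phi(K)=K_{11}+[\operatorname{tr}(K-K_0)]^3$$

is strictly increasing, has a rank-one gradient at $K_0$, and satisfies (8) with $k=3$. Theorem 3 gives it regret $\widetilde O(T^{5/6})$. ∎

## V. Conclusion

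Among fixed continuous preferences over models, only optimism about the Riccati matrix turns closed-loop identification into optimal regulation. The designer is free to choose how this matrix is reduced to a number, and the strength of monotonicity of that choice governs the regret.

The lower bounds are worst-case statements about fixed preferences. They do not cover added input noise or freshly randomized preferences, such as Thompson sampling. It remains open to characterize the sound biases for structured model classes, where our chains may leave the class, and for partially observed systems.

## Appendix A. Proofs in Sections II and III

**Proof of Lemma 1.** Write $E=E(\theta)$ and $N=K(\theta)-K_0$. Since $\theta_0\widetilde L(\theta)=D-E$, equations (4) and (5) give

$$N-D'ND=\Delta'H_0\Delta+\big[D'K_0D-(D-E)'K_0(D-E)\big].$$

Solve this Lyapunov equation. On a compact set, the bracket is $O(\|E\|)$ and $\sum_n\|D^n\|^2$ is bounded. For a mask, $E=0$ and $Y\succeq\Delta'R\Delta\ne0$. ∎

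**Proof of Lemma 2.** The first and third equations of (4) are equivalent to $L=-R^{-1}B'KD$ and $A=SKD$. Given these, the second reads

$$K-Q=D'KSKD=A'S^{-1}A.$$

Polar decomposition of $S^{-1/2}A$ gives (6). The matrix $A$ is invertible exactly when $K\succ Q$, and then $O$ is unique and smooth in $\theta$.

Given $L$ and a stable invertible $D$, the second equation of (4) determines $K$. The others determine $B=-K^{-1}(D')^{-1}L'R$ and $A=D-BL$. This is a smooth inverse of $\theta\mapsto(L,D)$. ∎

**Proof of Lemma 3.** Define the matrix-valued one-form

$$\omega=L'R\,dL+D'K\,dD.$$

Since $dD=(d\theta)\widetilde L+B\,dL$, the third equation of (4) gives $\omega=D'K(d\theta)\widetilde L$. Hence $\ker\omega=\mathcal H$. Differentiating the second equation of (4) gives

$$dK-D'(dK)D=\omega+\omega'.$$

Thus a vector $X$ is tangent to a leaf exactly when $\omega(X)$ is skew-symmetric. In particular, the fields $X_v$ and their brackets are tangent to the leaves. It remains to show that the values of $\omega$ on the brackets span the skew-symmetric matrices.

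Fix a leaf, and on it define

$$F=\begin{bmatrix}R^{1/2}L\\K^{1/2}D\end{bmatrix}\in\mathbb R^{q\times p}.$$

Then $F$ has rank $p$, and $\omega=F'dF$. Up to normalization, this is the canonical connection form on a Stiefel manifold [20].

By Lemma 2(b), $dF$ is injective. It maps $\mathcal H$ into $\{G:F'G=0\}$. Both spaces have dimension $pr$, so this map is onto. At a given point, take a unit vector $n\in\mathbb R^q$ with $F'n=0$. For $a,b\in\mathbb R^p$, choose $v,\tilde v$ such that $dF(X_v)=na'$ and $dF(X_{\tilde v})=nb'$ at that point. Since $\omega$ vanishes identically on both fields,

$$\omega([X_v,X_{\tilde v}])=-d\omega(X_v,X_{\tilde v})=ba'-ab'.$$

These matrices span the skew-symmetric matrices. ∎

**Proof of Lemma 4.** (a) Write $g=(K_0-Q)^{1/2}h$. Put $S=K_0^{-1}+B_0R^{-1}B_0'$ and $y=S^{-1/2}K_0^{-1}g$. Choose an orthogonal $O$ with $O'y=\mu_0h$, where $|\mu_0|=\|y\|/\|h\|>0$, and define $A_0$ by (6). Then

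$$g'D_0=y'O(K_0-Q)^{1/2}=\mu_0g'.$$

Stability gives $|\mu_0|<1$. Multiplying $O$ on the right by the reflection in $h^\perp$ changes the signs of $\det O$ and $\mu_0$, so both orientations are available.

(b) Put $t=e'H_0e/(1-\mu^2)$, and define

$$L_1=L_0+eg',\qquad D_1=D_0+B_0eg',\qquad K_1=K_0+tgg',$$

$$B_1=K_1^{-1}(K_0B_0-\mu^{-1}ge'H_0),\qquad A_1=D_1-B_1L_1.$$

We have $g'D_1=\mu g'$ and $D_1=A_0+B_0L_1$. By (5),

$$Q+L_1'RL_1+D_1'K_1D_1=K_0+(e'H_0e+t\mu^2)gg'=K_1.$$

Moreover, $B_1'K_1D_1=B_0'K_0D_1-H_0eg'=-RL_1$. So (4) holds for $\theta_1=[A_1,B_1]$, and $\theta_1\rhd\theta_0$. The determinant formula follows from $D_1=(I+\mu_0^{-1}B_0eg')D_0$. The formulas also show that $\theta_1\to\theta_0$ as $e\to0$.

(c) Fix a unit vector $f\in\mathbb R^r$, and put $\gamma=g'K_0^{-1}g$. Apply (a) with $B_0=sK_0^{-1}gf'$. Since $S\succeq B_0R^{-1}B_0'$, we have $\|y\|^2\le(s^2f'R^{-1}f)^{-1}$. Hence $\mu_0\to0$ as $s\to\infty$. The choice $e=-2\mu_0f/(s\gamma)$ gives $\mu=-\mu_0$, which reverses the orientation. It also gives $e'H_0e=e'Re+4\mu_0^2/\gamma\to0$. ∎

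**Proof of Lemma 5.** We adapt the maximal-rank argument of accessibility theory [21]. For $\vartheta\in\Theta^*$ and small $\xi\in\mathbb R^{r\times p}$, let $\Psi(\vartheta,\xi)$ be the system whose $(L,D)$ coordinates are $(L+\xi,D+B\xi)$. Here $L,D,B$ are those of $\vartheta$. The map $\Psi$ is smooth, $\Psi(\vartheta,0)=\vartheta$, and $\Psi(\vartheta,\xi)\rhd\vartheta$ for $\xi\ne0$. Its derivative in $\xi$ at zero is injective and satisfies $dD=B\,dL$. The range of that derivative is therefore $\mathcal H_\vartheta$.

Let $f_n(\xi_1,\dots,\xi_n)$ be the result of $n$ successive applications of $\Psi$ starting at $\bar\theta$. Its domain is the open set on which all iterates lie in $U$. From every point of its image, a chain in $U$ leads to $\bar\theta$. Let $d$ be the largest rank attained by any $f_n$, and suppose $f_n$ attains it at $\bar\xi$. It suffices to prove $d=pq$.

Since $f_{n+1}(\cdot,0)=f_n$, both maps have constant rank $d$ near $(\bar\xi,0)$ and $\bar\xi$ respectively. So $f_{n+1}$ maps a small neighborhood of $(\bar\xi,0)$ onto a $d$-dimensional submanifold $M$, and $f_n$ maps a smaller neighborhood of $\bar\xi$ onto an open subset $M_0$ of $M$.

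For $\vartheta\in M_0$ and small $\xi$, we have $\Psi(\vartheta,\xi)\in M$. Thus the fields $X_v$ are tangent to $M_0$, and so are their brackets. Lemma 3 gives

$$\ker dK\subset T_\vartheta M.\tag{11}$$

Next consider the curve $\gamma(s)=\Psi(\vartheta,s\xi)$ in $M$. By Lemma 1,

$$K(\gamma(s))=K(\vartheta)+s^2Y_\xi+O(s^3),\qquad Y_\xi=\sum_{j\ge0}D'^j\xi'(R+B'KB)\xi D^j.$$

Let $\tilde\gamma$ be the integral curve of a field $X_v$ with the same initial position and velocity. It lies in $M$, and $K$ is constant along it. For two curves in $M$ with the same position and velocity, the difference of their accelerations is tangent to $M$. Applying $dK$ to this difference gives $2Y_\xi\in dK(T_\vartheta M)$.

The matrices $\xi'(R+B'KB)\xi$ include all positive semidefinite matrices of rank one, and the Lyapunov operator is invertible. So the $Y_\xi$ span all symmetric matrices. Together with (11), this gives $d=pq$. ∎

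**Proof of Proposition 1.** By (7) and the hypothesis, for every $\vartheta\in\Theta^*$ and $v\ne0$ there are arbitrarily small $h>0$ with

$$\varphi(\vartheta+hX_v(\vartheta))<\varphi(\vartheta).\tag{12}$$

Nagumo's theorem [22] states that a relatively closed subset $\mathcal C$ of an open set is forward invariant under a locally Lipschitz field $X$, provided that $\liminf_{h\downarrow0}h^{-1}\operatorname{dist}(x+hX(x),\mathcal C)=0$ for all $x\in\mathcal C$. By (12), it applies to the sublevel sets of $\varphi$ in $\Theta^*$. Hence $\varphi$ is nonincreasing along both $X_v$ and $-X_v$. By Lemma 3 and the Chow–Rashevskii theorem, it is constant on leaves, so $\varphi=\Phi_\pm(K)$.

Fix an orientation, a matrix $K\succ Q$, and $g$ normalized by $g'K^{-1}g=1$. Lemma 4(a) gives $\vartheta=[A,0]$ on the corresponding leaf, with $g'A=\mu_0g'$. Take $v=K^{-1}gf'$, where $f'R^{-1}f=1$. Then $\vartheta+hX_v(\vartheta)=[A,hv]$.

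We test $K-tgg'$ as the Riccati solution of this system. The matrix $S$ of Lemma 2 satisfies

$$S^{-1}=K-\frac{\lambda}{1+\lambda}gg',\qquad\lambda=\frac t{1-t}+h^2.$$

Since $A'KA=K-Q$, the equation of Lemma 2(a) reduces to $t=\mu_0^2\lambda/(1+\lambda)$, that is,

$$h^2=\frac t{\mu_0^2-t}-\frac t{1-t}.$$

As $\mu_0^2<1$, for small $h>0$ this has a solution $t>0$ that tends to zero with $h$. By (12), $\Phi_\pm(K-tgg')<\Phi_\pm(K)$ for arbitrarily small $t>0$.

It follows that on any segment in a positive semidefinite rank-one direction, the continuous function $\Phi_\pm$ attains its minimum only at the lower endpoint. Decomposing a positive semidefinite difference into rank-one terms proves strict monotonicity. ∎

## Appendix B. Proofs in Section IV

**Proof of Lemma 6.** The set of $\theta\in\overline\Omega$ with $\varphi(\theta)\le\varphi(\theta_0)$ and $\|L(\theta)-L_0\|^2\ge a$ is compact. By soundness, $E$ does not vanish on it. This proves (9).

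In particular, among models with $\varphi(\theta)\le\varphi(\theta_0)$, the matrices $Y,Z$ of Lemma 1 tend to zero uniformly as $\|E\|\to0$. For small $\|E\|$, condition (8) and the Lipschitz property give

$$c^{-1}\|Y\|^k\le\Phi(K_0+Y)-\Phi(K_0)\le\Phi(K_0+Y)-\Phi(K_0+Y+Z)\le c\|E\|.$$

Since $Y\succeq\Delta'R\Delta$, we get $\|\Delta\|^2\le c\|E\|^{1/k}$. As $\Delta$ is bounded on $\overline\Omega$, this extends to all values of $\|E\|$. Finally, $s^{1/k}\le\epsilon^{1/k}+\epsilon^{1/k-2}s^2$ for all $s\ge0$. ∎

**Proof of Lemma 7.** We first record a self-normalized inequality, obtained by combining an exponential supermartingale of the type in [23] with the method of mixtures [24].

Let $\zeta_{t+1}$ be scalar martingale differences with conditional variance at most $\varsigma^2$, and let $y_t$ be adapted vectors. Put

$$M_n=\sum_{t<n}y_t\zeta_{t+1},\qquad W_n=I+\sum_{t<n}(\zeta_{t+1}^2+\varsigma^2)y_ty_t'.$$

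The inequality $e^{s-s^2/2}\le1+s+s^2/2$ shows that $\exp(\lambda'M_n-\lambda'(W_n-I)\lambda/2)$ is a supermartingale for every $\lambda$. Integrate over $\lambda\sim N(0,I)$ and apply Ville's inequality. With probability at least $1-\delta'$,

$$M_n'W_n^{-1}M_n\le\log(\det W_n/\delta'^2)\quad\text{for all }n.\tag{$*$}$$

*Confidence sets.* By a union bound, $\|w(t)\|_\infty\le\nu_t$ for all $t$, except with probability $\delta$. Apply $(*)$ to each noise coordinate, with $y_t=z(t)$ and $\delta'=\delta/p$. On these events $W_n\preceq\kappa_nV_n$. The identity

$$\widehat\theta_n-\theta_0=\Big(\sum_{t<n}w(t+1)z(t)'-\theta_0\Big)V_n^{-1}$$

then gives $\theta_0\in\Gamma_n$ for all $n$. Stability was not used, so this also proves $2\delta$-validity.

*States.* By compactness, there are $c$ and $\rho<1$ such that $\|(\theta_0\widetilde L(\theta))^n\|\le c\rho^{2n}$ for all $\theta\in\overline\Omega$. For all but a fixed finite number of episodes, $c\rho^{2|I_i|}\le\rho^{|I_i|}$. Any time interval consists of complete episodes and at most two partial ones. Hence the product of any $n$ consecutive closed-loop matrices has norm at most $c\rho^n$, and

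$$\|x(t)\|\le c\rho^t\|x(0)\|+c\sum_{s=1}^t\rho^{t-s}\|w(s)\|.$$

This proves the remaining claims in (a). It also gives $\sum_{t\le T}\|x(t)\|^2\le c+c\sum_{t\le T}\|w(t)\|^2$.

*Regret.* Put $\Delta_t=L(\widetilde\theta_t)-L_0$. By (1) and (5),

$$\begin{aligned}c_t-\mathcal J^\star(\theta_0)={}&x(t)'\Delta_t'H_0\Delta_tx(t)+x(t)'K_0x(t)-x(t+1)'K_0x(t+1)\\&+2w(t+1)'K_0\theta_0z(t)+\big[w(t+1)'K_0w(t+1)-\operatorname{tr}(K_0C)\big].\end{aligned}\tag{13}$$

The second line is a sum of $p+1$ scalar martingale differences. Apply $(*)$ to each with $\delta'=\delta/(p+1)$. By the noise and state bounds, their partial sums through time $T$ are at most $\ell\sqrt T$ in absolute value. Since $K_0\succeq Q$, the last of these sums also gives $\sum_{t\le T}\|w(t)\|^2\le cT+\ell\sqrt T$. Summing (13) proves (b).

*Excitation.* For a unit vector $v$ and any real $s$, the variable $G=(s+v'w(t))^2$ satisfies $\mathbb EG\ge\lambda_{\min}(C)$ and $\mathbb EG^2\le c(\mathbb EG)^2$. The Paley–Zygmund inequality gives $\mathbb P(G\ge\lambda_{\min}(C)/2)\ge\pi_0$ for a constant $\pi_0>0$.

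Let $v_i$ be a leading right singular vector of $E_i$, which is determined at the first time of episode $i$. At each of the remaining $2i-2$ times, the event $(v_i'x(t))^2\ge\lambda_{\min}(C)/2$ has conditional probability at least $\pi_0$. By the Azuma–Hoeffding inequality, it occurs at least $\pi_0(i-1)$ times, except with probability $e^{-\pi_0^2(i-1)}$. These probabilities sum to at most $\delta$ over $i\ge i_0$, for some $2\le i_0\le c\log(1/\delta)$. Since $\|E_ix\|\ge\|E_i\|\,|v_i'x|$, this proves (c).

The four exceptional events have total probability at most $4\delta$. ∎
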